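\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\Kh}{\widehat K}
\newcommand{\h}{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf COMMON PRICES FOR LOCALLY SOLID TRANSITIVE\\ VARIABLE ORDERING STRUCTURES}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} In the behavioral model of Bao, Mordukhovich and Soubeyran, each payoff in a linear space carries its own closed, convex and pointed ordering cone, and the resulting preference is transitive. We ask whether the cones at unrelated payoffs must then be compatible. Suppose that they are locally solid, meaning that near each payoff they contain a common ball. In finite dimensions we prove, with no continuity assumption, that every bounded set has an upper bound. Hence the union of all the cones is convex and pointed, and one nonzero linear functional, a common price, is nonnegative on all of them. In $\R^n$ we estimate the norm of the upper bound by an $(n-1)$-fold iteration of a modulus of solidity $\kappa$, and we give examples requiring an iteration of the same form and length. In every infinite-dimensional Banach space, all transitive structures with modulus $O(\kappa)$ have a common price if and only if $\int_0^\infty dr/\kappa(r)=\infty$. In the positive cases, under completeness, level-closedness and boundedness assumptions, we obtain a variational principle whose trap is stable for all reference points at once.}

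\section{Introduction and Motivations}

This section recalls the model, poses our question, and places the answer among known results.

{\bf Variable Preferences in Behavioral Models.} Bao, Mordukhovich and Soubeyran \cite{bms} study an agent whose vector of unsatisfied needs lies in a linear space $P$. At the status quo $p\in P$, the agent regards the points of $p-K[p]$ as improvements, where the convex cone $K[p]$ depends on $p$. Their extension of the Ekeland variational principle produces a {\em variational trap}, a position that is worth reaching and not worth leaving. It uses two properties of the mapping $K$: the preference is {\em transitive}, and the cost of a change is charged along a nonzero vector of the {\em common ordering cone} $\Theta_K=\bigcap_pK[p]$. No continuity of $K$ is required.

{\bf What Stays Fixed When Preferences Change?} In \cite{bms}, what stays fixed is a position of the agent. We put the same question to the preferences themselves. Transitivity says that the cones shrink along improvements. It says nothing directly about two incomparable payoffs.
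\begin{quote}
{\em Can a transitive agent count the same change as a strict gain at one reference point and as a strict loss at another? Or must one linear valuation agree with all of the agent's cones?}
\end{quote}
We call such a valuation a {\em common price}. If $\Theta_K$ has an interior point $v$, then any two payoffs are improvements on $tv$ for large $t$, and a common price is easily found. The question is whether it suffices that the cones overlap in this way only {\em locally}. In finite dimensions the local condition holds for every lower semicontinuous mapping with solid cone values. It is also compatible with $\Theta_K=\{0\}$.

{\bf Earlier Work.} Variable ordering cones go back to Yu \cite{yu}. Their order properties, including the description of transitivity by inclusions between the cones at comparable points, are studied by Eichfelder \cite{e11,e14}. After \cite{bms}, variational principles for such structures were developed by Bao, Eichfelder, Soleimani and Tammer \cite{best} and by Bao, Mordukhovich, Soubeyran and Tammer \cite{bmst}. The latter paper covers general domination sets. It distinguishes {\em ex ante} traps from {\em ex post} traps, according to whether a change is judged at its starting point or at its end point, and it uses the union of the domination sets to compare solution concepts. We show when transitivity forces that union to be convex.

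In economics, compatibility of the recession cones of preferred sets is a hypothesis in no-arbitrage theory; see Werner \cite{w87} and, for incomplete preferences, Dana and Le Van \cite{dl}. Global consequences of transitivity are known for other kinds of preferences. Schmeidler \cite{s71} shows that a nontrivial preorder on a connected space is complete if its weak contour sets are closed and its strict contour sets are open. De Pascale and Pegon \cite{dp} construct a quasiconvex potential for every cyclically quasimonotone operator on a separable Banach space. Our orders are typically incomplete, and the function we seek is linear. We know of no earlier answer to the question above.

{\bf Main Objectives and Contributions of the Paper.} Let $K$ be defined on a whole Banach space $P$, have closed, convex and pointed cones as values, and be transitive and locally solid. A {\em modulus of solidity} $\kappa$ bounds by $\kappa(\|p\|)$ the norm of the center of a unit ball shared by the cones near $p$. We prove the following.

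{\bf (i)} If $\dim P<\infty$, then every bounded set has an upper bound, and $K$ has a common price. This holds however fast the cones become thin at infinity.

{\bf (ii)} In the Euclidean space $\R^n$, the ball of radius $R$ about the origin has an upper bound of norm at most $r_n$, where $r_1=3R$ and $r_{j+1}=12R\kappa(r_j)$. If $\kappa(0)\ge2n^2$, the worst case is bounded below by the same recursion with constants depending on $n$. For $\kappa(r)=2n^2(1+r)^\alpha$, $\alpha\ge0$, the exact order as $R\to\infty$ is $R^{1+\alpha+\dots+\alpha^{n-1}}$.

{\bf (iii)} If $\dim P=\infty$, then the conclusions of {\bf(i)} hold for all structures with modulus $O(\kappa)$ exactly when
\begin{equation}\label{had}
\int_0^\infty\frac{dr}{\kappa(r)}=\infty.
\end{equation}
If the integral converges, some such structure has two payoffs each of which is strictly better, ex post, than the other.

Condition \eqref{had} is familiar from the Hadamard--L\'evy theorem on global inversion \cite{h06,p74} and from Zhong's form of the Ekeland principle \cite{z97}. Its sufficiency here follows from the classical argument of continuing a path. The main points are that it is necessary in every infinite-dimensional Banach space and is not needed at all in finite dimensions. To prove the latter, we apply Brouwer's theorem to $n$ payoffs at once, placed at $n$ scales and coupled by a damped Gram--Schmidt procedure.

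{\bf Organization of the Paper.} Section~2 formalizes the question. Section~3 contains the main theorem, its proof, a covering theorem for convex sets, and examples that test the assumptions. Section~4 gives the application to variational traps, and Section~5 concludes.

\section{Variable Preferences and Reference Points}

\subsection{Transitive and Locally Solid Structures}

Throughout, $P\ne\{0\}$ is a real Banach space with dual $P^*$ and closed unit ball $\B$. A cone $C$ is {\em pointed} if $C\cap(-C)=\{0\}$ and {\em solid} if $\Int C\ne\emptyset$. Given $K\colon P\rightrightarrows P$ and $U\subset P$, put
\[
p'\preceq p\iff p'\in p-K[p],\qquad\Theta_K(U):=\bigcap_{p\in U}K[p],\qquad\Kh:=\bigcup_{p\in P}K[p].
\]
We take two assumptions from \cite{bms}.\medskip

{\bf (H1)} Each $K[p]$ is a closed, convex and pointed cone.

{\bf (H2)} The relation $\preceq$ is transitive.

\begin{Definition}{\bf (local solidity).} The structure $K$ is {\sc locally solid} if every $p\in P$ has a neighborhood $U$ with $\Int\Theta_K(U)\ne\emptyset$. A nondecreasing function $\kappa\colon[0,\infty)\to[1,\infty)$ is a {\sc modulus of solidity} of $K$, or a {\sc modulus} for short, if for every $p\in P$ there are a neighborhood $U$ of $p$ and a vector $v$ such that
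\[
v+\B\subset\Theta_K(U)\quad\mbox{and}\quad\|v\|\le\kappa(\|p\|).
\]
\end{Definition}

A structure with a modulus is locally solid. The converse holds if $\dim P<\infty$, since each ball is then covered by finitely many of the neighborhoods $U$. We also recall from \cite[Theorem~5.9]{rw} that if $K\colon\R^n\rightrightarrows\R^n$ is convex-valued and lower semicontinuous and $v\in\Int K[p]$, then some ball around $v$ lies in $K[p']$ for all $p'$ near $p$. Thus lower semicontinuous structures on $\R^n$ with solid convex values are locally solid.

The first part of the next lemma is known \cite{bms,e11}. The second part generates our examples.

\begin{Lemma}{\bf (transitivity and nested cones).}\label{nest}

{\bf (i)} If $K$ has closed convex cones as values and satisfies {\bf(H2)}, then $p'\preceq p$ implies $K[p']\subset K[p]$.

{\bf (ii)} Let sets $F_i$, $i\in I$, cover $P$, and let $E_i$ be closed convex cones with $F_i-E_i\subset F_i$. Then the structure $K[p]:=\bigcap\{E_i\mid p\in F_i\}$ satisfies {\bf(H2)}. We say that it is {\sc generated} by the pairs $(F_i,E_i)$.
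\end{Lemma}
{\bf Proof.} In (i), take $u\in K[p']$ and $t>0$. Then $p'-tu\preceq p'\preceq p$, so $u+(p-p')/t\in K[p]$. Now let $t\to\infty$. In (ii), if $p'\preceq p$, then every $F_i$ containing $p$ contains $p'$. Hence $K[p']\subset K[p]$ and $p'-K[p']\subset p-K[p]$.\h

\begin{Lemma}{\bf (interior selections).}\label{sel} Let $K$ have convex values and modulus $\kappa$.

{\bf (i)} For each $r>0$ there is a continuous mapping $v\colon r\B\to\kappa(r)\B$ with $v(p)+\B\subset K[p]$ for all $p\in r\B$.

{\bf (ii)} There is a locally Lipschitz mapping $v\colon P\to P$ with $v(p)+\B\subset K[p]$ and $\|v(p)\|\le\kappa(\|p\|+1)$ for all $p\in P$.
\end{Lemma}
{\bf Proof.} For each $a\in P$ choose an open neighborhood $U_a\subset a+\B$ of $a$ and a vector $v_a$ with $v_a+\B\subset\Theta_K(U_a)$ and $\|v_a\|\le\kappa(\|a\|)$. For (i), average the vectors $v_a$, $a\in r\B$, by a locally finite partition of unity on $r\B$ subordinate to the corresponding sets $U_a$. For (ii), use all $a\in P$ and a locally finite, locally Lipschitz partition of unity on $P$. The inclusions are preserved because $K[p]$ is convex.\h

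\subsection{Consistency Across Reference Points}

\begin{Definition}{\bf (upper bounds, prices, and reversals).}

{\bf (i)} A point $\bar p$ is an {\sc upper bound} of $S\subset P$ if $p\preceq\bar p$ for all $p\in S$. The structure $K$ is {\sc boundedly directed} if every norm-bounded set has an upper bound.

{\bf (ii)} A {\sc common price} is a functional $\pi\in P^*\setminus\{0\}$ that is nonnegative on $\Kh$.

{\bf (iii)} A {\sc strict reversal} is a pair $p,p'$ with $p'-p\in\Int K[p]$ and $p-p'\in\Int K[p']$.
\end{Definition}

At a strict reversal, an agent who judges each move after making it finds both the move from $p$ to $p'$ and the return strictly advantageous.

\begin{Proposition}{\bf (consequences of directedness).}\label{cons} Let $K$ be locally solid and satisfy {\bf(H1)} and {\bf(H2)}. If $K$ is boundedly directed, then $\Kh$ is a convex, pointed and solid cone, and $K$ has a common price. A common price is positive on $\Int\Kh$ and excludes strict reversals.
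\end{Proposition}
{\bf Proof.} Let $u\in K[p]$ and $u'\in K[p']$, and let $\bar p$ be an upper bound of $\{p,p'\}$. By Lemma~\ref{nest}(i), both vectors belong to $K[\bar p]$. Hence $u+u'\in\Kh$, and $u+u'=0$ forces $u=0$. Thus $\Kh$ is convex and pointed, and $0\notin\Int\Kh\ne\emptyset$. Convex separation gives a common price. A nonzero functional that is nonnegative on a set is positive on its interior. At a strict reversal, a common price would therefore be positive at both $p'-p$ and $p-p'$.\h

\section{Consistency Theorem for Variable Ordering Structures}

Here is the main result. Its proof occupies Sections~3.1 and~3.2.

\begin{Theorem}{\bf (when transitivity yields a common price).}\label{main} Let $P\ne\{0\}$ be a Banach space, and let $\kappa\colon[0,\infty)\to[1,\infty)$ be nondecreasing. Consider all structures $K\colon P\rightrightarrows P$ that satisfy {\bf(H1)} and {\bf(H2)} and have modulus $c\kappa$ for some constant $c=c(K)\ge1$. The following are equivalent:

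{\bf (a)} Each of these structures is boundedly directed.

{\bf (b)} Each of them has a common price.

{\bf (c)} None of them has a strict reversal.

{\bf (d)} Either $\dim P<\infty$ or condition \eqref{had} holds.

\noindent In particular, on a finite-dimensional space every locally solid structure satisfying {\bf(H1)} and {\bf(H2)} is boundedly directed and has a common price.
\end{Theorem}

\subsection{Finite-Dimensional Payoff Spaces}

In this subsection $P=\R^n$ carries the Euclidean norm. To find an upper bound of $R\B$, it would suffice to solve $p=Rv(p)$ for a selection $v$ from Lemma~\ref{sel}. Brouwer's theorem does this if $R\kappa(r)\le r$ for some $r$, but there may be no such $r$. We therefore truncate the equation. When the truncation is active, it yields a long segment below the solution. That segment lets us cancel one component of $v$ at the next scale, and after at most $n$ steps no component is left. The directions of the segments are not known in advance, so all the steps must be solved together.

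\begin{Theorem}{\bf (upper bounds in finite dimensions).}\label{upper} Let $K\colon\R^n\rightrightarrows\R^n$ have closed convex cones, not necessarily pointed, as values. Suppose that $K$ satisfies {\bf(H2)} and has modulus $\kappa$. Given $R>0$, define
\[
r_1:=3R,\qquad r_{j+1}:=12R\,\kappa(r_j).
\]
Then $R\B$ has an upper bound of norm at most $r_n$.
\end{Theorem}
{\bf Proof.} Put $\kappa_j:=\kappa(r_j)$ and $t_j:=2r_j/3$, so that $t_1=2R$ and $t_{j+1}=8R\kappa_j$.\smallskip

{\em Step~1: a damped Gram--Schmidt procedure.} Given $(v_1,\dots,v_n)\in\prod_j\kappa_j\B$, we define $d_n,d_{n-1},\dots,d_1$ in this order. Write
\[
L_j:=\operatorname{span}\{d_{j+1},\dots,d_n\}\quad(0\le j<n),\qquad L_n:=\{0\}.
\]
At stage $j$, decompose $v_j=y_j+z_j$ with $y_j\in L_j$ and $z_j\perp L_j$. Put $\theta_n:=1$ and $\theta_j:=\|d_{j+1}\|/t_{j+1}$ for $j<n$, and set
\[
\lambda_j:=\min\big\{2R\theta_j,\;t_j/\|z_j\|\big\},\qquad d_j:=\lambda_jz_j,
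\]
where $t_j/0:=\infty$. Thus $d_j$ is the point of $t_j\B$ nearest to $2R\theta_jz_j$. The vectors $d_j$ are pairwise orthogonal, and $\|y_j\|,\|z_j\|\le\kappa_j$. Since $2R\kappa_j=t_{j+1}/4$, we have
\begin{equation}\label{damp}
\|d_j\|\le\min\{t_j,\lambda_j\kappa_j\}\quad(j\le n),\qquad\lambda_j\kappa_j\le\tfrac14\|d_{j+1}\|\quad(j<n).
\end{equation}

Each $d_j$ depends continuously on $(v_1,\dots,v_n)$. This is clear for $j=n$. Suppose that $j<n$ and that it holds for all larger indices. Near a point where $d_{j+1}\ne0$, all of $d_{j+1},\dots,d_n$ are nonzero by \eqref{damp}. There
\[
y_j=\sum_{i>j}\frac{\langle v_j,d_i\rangle}{\|d_i\|^2}\,d_i
\]
is continuous, and hence so is $d_j$. At a point where $d_{j+1}=0$, continuity of $d_j$ follows from $\|d_j\|\le\|d_{j+1}\|/4$.\smallskip

{\em Step~2: the fixed point.} By Lemma~\ref{sel}(i), choose continuous mappings $V_j\colon r_j\B\to\kappa_j\B$ with $V_j(p)+\B\subset K[p]$. Given $(p_1,\dots,p_n)\in\prod_jr_j\B$, apply Step~1 to $v_j:=V_j(p_j)$. By \eqref{damp},
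\[
\|d_1+\dots+d_j\|\le\tfrac43\|d_j\|\le\tfrac43t_j\le r_j.
\]
Hence $(p_j)_j\mapsto(d_1+\dots+d_j)_j$ maps $\prod_jr_j\B$ continuously into itself. Brouwer's theorem gives a fixed point, which we keep for the rest of the proof. Denote
\[
C:=K[p_n],\qquad s_j:=\sum_{i>j}d_i,\qquad\mu_j:=\frac12\sum_{i>j}\lambda_i\qquad(0\le j\le n).
\]
Then $s_0=p_n$ and $s_j=p_n-p_j$ for $j\ge1$.\smallskip

{\em Step~3: descent through the scales.} With $d_{n+1}:=0$, we claim that
\begin{equation}\label{ind}
s_j+\big(L_j\cap\tfrac12\|d_{j+1}\|\B\big)+\mu_j\B\subset C\qquad\mbox{for }\;j=n,n-1,\dots,0.
\end{equation}
For $j=n$ this says that $0\in C$. Assume \eqref{ind} for some $j\ge1$. Then $s_j\in C$, which means that $p_j\preceq p_n$. Lemma~\ref{nest}(i) gives
\begin{equation}\label{inherit}
v_j+\B\subset K[p_j]\subset C.
\end{equation}
Take $b\in\B$ and $x\in L_{j-1}$ with $\|x\|\le\|d_j\|/2$. By orthogonality we can write
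\[
x=\sigma d_j+x',\qquad|\sigma|\le\tfrac12,\quad x'\in L_j,\quad\|x'\|\le\tfrac12\|d_j\|,
\]
taking $\sigma=0$ if $d_j=0$. Let $\tau:=(1+\sigma)\lambda_j$, so that $\lambda_j/2\le\tau\le3\lambda_j/2$. Since $(1+\sigma)d_j=\tau(v_j-y_j)$, we get
\begin{equation}\label{split}
s_{j-1}+x+\mu_{j-1}b=\big[s_j+(x'-\tau y_j)+\mu_jb\big]+\big[\tau v_j+\tfrac12\lambda_jb\big].
\end{equation}
The vector $x'-\tau y_j$ belongs to $L_j$. It vanishes if $j=n$, while for $j<n$ the estimates \eqref{damp} give
\[
\|x'-\tau y_j\|\le\tfrac12\lambda_j\kappa_j+\tfrac32\lambda_j\kappa_j\le\tfrac12\|d_{j+1}\|.
\]
So the first bracket in \eqref{split} lies in $C$ by \eqref{ind}. The second lies in $\tau(v_j+\B)\subset C$ by \eqref{inherit}. As $C$ is a convex cone, \eqref{ind} holds for $j-1$.\smallskip

{\em Step~4: conclusion.} There are two cases.

$\bullet$ If $\|d_j\|=t_j$ for all $j$, then $d_1,\dots,d_n$ is an orthogonal basis. Thus $L_0=\R^n$ and $\|d_1\|/2=R$.

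$\bullet$ Otherwise let $k$ be the largest index with $\|d_k\|<t_k$. Then $\theta_k=1$ and $\lambda_k=2R$, so $\mu_0\ge R$.

\noindent In both cases \eqref{ind} with $j=0$ yields $p_n+R\B\subset K[p_n]$. Equivalently, $R\B\subset p_n-K[p_n]$. Since $\|p_n\|\le r_n$, the proof is complete.\h

The next theorem shows that the iteration reflects the actual behavior of transitive structures.

\begin{Theorem}{\bf (sharpness of the iteration).}\label{lower} Let $\kappa$ be nondecreasing with $\kappa(0)\ge2n^2$. Given $R>0$, define
\[
\rho_1:=\frac{R}{2n},\qquad\rho_{j+1}:=\frac{R}{4n^3}\,\kappa(\rho_j).
\]
There is a structure on $\R^n$ satisfying {\bf(H1)} and {\bf(H2)}, with modulus $\kappa$ and with finitely many polyhedral values, for which every upper bound of $R\B$ has norm at least $\rho_n$.
\end{Theorem}
{\bf Proof.} We have $\rho_2\ge\rho_1$, and so $(\rho_j)$ is nondecreasing by induction. Write $p=(p^1,\dots,p^n)$ and put
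\[
\ell_j(p):=\frac{p^j}{\rho_j}-\frac{p^{j-1}}{\rho_{j-1}},\qquad j=2,\dots,n.
\]
Call $j$ {\em active} at $p$ if $\ell_j(p)\le-2$, and define
\[
K[p]:=\big\{u\in\R^n_+\;\big|\;\ell_j(u)\ge0\;\mbox{ for all }j\mbox{ active at }p\big\}.
\]
This structure satisfies {\bf(H1)}. It is generated by the pairs $(\R^n,\R^n_+)$ and $(\{\ell_j\le-2\},\{\ell_j\ge0\})$, so it satisfies {\bf(H2)}.

To check the modulus, fix $p$. Let $k$ be the largest index active at $p$, with $k:=1$ if there is none. No index above $k$ is active on some neighborhood $U$ of $p$. Define $v$ by $v^i:=2i\min\{\rho_i,\rho_k\}/\rho_1$. Then $v^i\ge2$ for all $i$, and $\ell_j(v)=2/\rho_1\ge\|\ell_j\|$ for $2\le j\le k$. Hence
\[
v+\B\subset\Theta_K(U),\qquad\|v\|\le2n^2\rho_k/\rho_1.
\]
If $k=1$, then $\|v\|\le\kappa(0)$. If $k\ge2$, then $2\le|\ell_k(p)|\le2\|p\|/\rho_{k-1}$, and therefore $\|v\|\le\kappa(\rho_{k-1})\le\kappa(\|p\|)$.

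Now let $\bar p$ be an upper bound of $R\B$. Since $0\preceq\bar p$, we have $\bar p\in K[\bar p]$, so no index can be active at $\bar p$. Since $(R,0,\dots,0)\preceq\bar p$, we have $\bar p^1\ge R=2n\rho_1$. Consequently
\[
\frac{\bar p^n}{\rho_n}=\frac{\bar p^1}{\rho_1}+\sum_{j=2}^n\ell_j(\bar p)\ge2n-2(n-1)=2,
\]
which gives $\|\bar p\|\ge\rho_n$.\h

For $\kappa(r)=2n^2(1+r)^\alpha$ with $\alpha\ge0$, induction shows that both $r_n$ and $\rho_n$ have order $R^{1+\alpha+\dots+\alpha^{n-1}}$ as $R\to\infty$, with constants depending on $n$ and $\alpha$. This is therefore the worst-case norm of the nearest upper bound. For $\kappa(r)=2n^2e^r$, both estimates are towers of $n-1$ exponentials.

Theorem~\ref{upper} also has a purely geometric consequence. We write $\rec F$ for the recession cone of a nonempty closed convex set $F$.

\begin{Corollary}{\bf (covering by convex sets).} Let ${\cal F}$ be a locally finite cover of $\R^n$ by nonempty closed convex sets. Suppose that every nonempty intersection of one or more members has a solid recession cone. Then each bounded subset of $\R^n$ lies in a single member of ${\cal F}$.
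\end{Corollary}
{\bf Proof.} Let $K$ be generated by the pairs $(F,-\rec F)$, $F\in{\cal F}$. Then $-K[p]$ is the recession cone of the intersection of the members containing $p$, so it is solid. Some neighborhood $U$ of $p$ meets no other member, whence $\Theta_K(U)=K[p]$. Thus $K$ is locally solid and has a modulus. By Theorem~\ref{upper}, $R\B$ has an upper bound $\bar p$. Any member containing $\bar p$ contains $\bar p-K[\bar p]\supset R\B$.\h

\subsection{Infinite-Dimensional Payoff Spaces}

\begin{Proposition}{\bf (sufficiency of the integral condition).}\label{flow} Let $K$ be a structure on a Banach space that satisfies {\bf(H1)} and {\bf(H2)} and has a modulus $\kappa$ with property \eqref{had}. Then $K$ is boundedly directed.
\end{Proposition}
{\bf Proof.} Take $v$ from Lemma~\ref{sel}(ii), and consider the maximal forward solution of $\dot p=v(p)$, $p(0)=0$. Its length $\sigma(t):=\int_0^t\|\dot p(s)\|\,ds$ satisfies $\dot\sigma\le\kappa(\sigma+1)$, so
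\[
\int_0^{\sigma(t)}\frac{dr}{\kappa(r+1)}\le t.
\]
By \eqref{had}, the length stays bounded on bounded time intervals. The solution would thus have a limit at a finite end point of its interval and could be continued. Hence it exists for all $t\ge0$.

Fix $R>0$. The function $v(p(\cdot))$ is uniformly continuous on $[0,R]$. For $s<t$ in $[0,R]$ with $t-s$ below a fixed positive number, it follows that
\[
p(t)-p(s)\in(t-s)\big(v(p(t))+\B\big)\subset K[p(t)].
\]
By transitivity, $p(s)\preceq p(R)$ for all $s\in[0,R]$. Lemma~\ref{nest}(i) now gives $v(p(s))+\B\subset K[p(R)]$. Since this cone is closed and convex,
\[
p(R)-Rb=\int_0^R\big(v(p(s))-b\big)\,ds\in K[p(R)]\quad\mbox{for all }\;b\in\B.
\]
So $p(R)$ is an upper bound of $R\B$.\h

For the converse we use half-spaces that cover $P$ although their defining functionals are linearly independent. An auxiliary norm makes the resulting cones pointed.

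\begin{Theorem}{\bf (strict reversals in infinite dimensions).}\label{rev} Let $P$ be any infinite-dimensional Banach space, and let $\kappa\colon[0,\infty)\to[1,\infty)$ be nondecreasing with $\int_0^\infty dr/\kappa(r)<\infty$. Then there is a structure on $P$ that satisfies {\bf(H1)} and {\bf(H2)}, has modulus $c\kappa$ for some $c\ge1$, and has a strict reversal.
\end{Theorem}
{\bf Proof.} Every infinite-dimensional Banach space contains a basic sequence \cite[Theorem~1.a.5]{lt}, and the coefficient functionals of a normalized basic sequence are uniformly bounded. Extending them by the Hahn--Banach theorem and rescaling, we obtain $e_j\in P$ and $\ell_j\in P^*$ for $j\ge1$, and a constant $M$, such that
\[
\ell_i(e_j)=\delta_{ij},\qquad\|\ell_j\|\le1,\qquad\|e_j\|\le M.
\]
Moreover, the $\ell_j$ separate the points of the closed linear span $Y$ of the $e_j$.

Monotonicity of $\kappa$ gives $2^j/\kappa(2^{j-1})\le4\int_{2^{j-2}}^{2^{j-1}}dr/\kappa(r)$. Hence the numbers
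\[
A:=\sum_{j\ge1}\frac{2^j}{\kappa(2^{j-1})},\qquad m:=\sum_{j\ge1}\frac1{\kappa(2^{j-1})}
\]
are finite. Put $\beta_j:=1/\big(m\kappa(2^{j-1})\big)$, so that $\sum_j\beta_j=1$, and define
\[
\ell_0:=-\sum_{j\ge1}\beta_j\ell_j,\qquad N(u):=\operatorname{dist}(u,Y)+\frac14\sum_{j\ge1}\beta_j|\ell_j(u)|.
\]
Then $\|\ell_0\|\le1$, and $N$ is a norm with $N\le\frac54\|\cdot\|$. Set $a_0:=1+A/m$ and $a_j:=-2^j$ for $j\ge1$. For $j\ge0$ and $0<\delta\le1$, let
\[
F_{j,\delta}:=\{p\mid\ell_j(p)+\delta N(p)\le a_j\},\qquad E_{j,\delta}:=\{u\mid\ell_j(u)\ge\delta N(u)\}.
\]
We show that these pairs generate the required structure $K$.\smallskip

$\bullet$ {\em Assumptions {\bf(H1)} and {\bf(H2)} hold.} Each $E_{j,\delta}$ is a closed, convex and pointed cone, and $F_{j,\delta}-E_{j,\delta}\subset F_{j,\delta}$ by the triangle inequality for $N$. If $\ell_j(p)\ge a_j$ for all $j\ge1$, then $\ell_0(p)\le\sum_j\beta_j2^j=A/m<a_0$. So every $p$ satisfies $\ell_j(p)<a_j$ for some $j\ge0$, and it belongs to $F_{j,\delta}$ for small $\delta$. Thus the sets $F_{j,\delta}$ cover $P$, and Lemma~\ref{nest}(ii) applies.\smallskip

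$\bullet$ {\em A multiple of $\kappa$ is a modulus.} Fix $p$, and let $k\ge0$ be the least integer with $\|p\|<2^{k+1}$. Either $k=0$ or $2^k\le\|p\|$, so $\kappa(2^k)\le\kappa(1)\kappa(\|p\|)$. The open ball $U$ of radius $2^{k+1}$ about the origin meets no $F_{j,\delta}$ with $j>k$. Hence $\Theta_K(U)\supset\bigcap_{j=0}^kE_{j,1}$. The vector
\[
w:=\sum_{j=1}^ke_j-\frac2{\beta_{k+1}}\,e_{k+1}
\]
satisfies $\ell_j(w)\ge1$ for $0\le j\le k$ and $N(w)\le3/4$. Each function $\ell_j-N$ is positively homogeneous and $3$-Lipschitz, so $12w+\B\subset\Theta_K(U)$. Since $k\le2^k\le A\kappa(2^k)$ and $1/\beta_{k+1}=m\kappa(2^k)$, we obtain
\[
\|12w\|\le12M(A+2m)\,\kappa(2^k)\le12M(A+2m)\,\kappa(1)\,\kappa(\|p\|).
\]

$\bullet$ {\em There is a strict reversal.} The origin belongs to no $F_{j,\delta}$ with $j\ge1$, so $K[0]\supset E_{0,1}$. As $\ell_0(-e_1)=\beta_1>\beta_1/4=N(-e_1)$, we have $-e_1\in\Int K[0]$. Take $p':=-Te_1$ with $T\beta_1>a_0$. This point belongs to no $F_{j,\delta}$ with $j\ne1$, so $K[p']\supset E_{1,1}$. As $\ell_1(e_1)=1>N(e_1)$, we have $e_1\in\Int K[p']$. Thus $p'\in\Int K[0]$ and $-p'\in\Int K[p']$, and the pair $0,p'$ is a strict reversal.\h

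\noindent{\bf Proof of Theorem~\ref{main}.} Proposition~\ref{cons} gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and Theorem~\ref{rev} gives (c)$\Rightarrow$(d). If \eqref{had} holds for $\kappa$, then it holds for $c\kappa$, and (a) follows from Proposition~\ref{flow}. If $\dim P<\infty$, then local solidity and bounded directedness do not depend on the norm, and every locally solid structure has a modulus for the Euclidean norm. Theorem~\ref{upper} and Proposition~\ref{cons} then give (a) and the last assertion.\h

\subsection{The Role of the Assumptions}

Our assumptions do not provide the common direction used in \cite{bms}.

\begin{Example}{\bf (local solidity with a trivial common cone).}\label{ex1} {\rm In $\R^2$ let
\[
E_1:=\{(\alpha,\beta)\mid\alpha\ge2\beta\ge0\},\qquad E_2:=\{(\alpha,\beta)\mid\beta\ge2\alpha\ge0\}.
\]
The closed sets $F_1:=(-1,0)-E_1$ and $F_2:=(0,-1)-E_2$ lie strictly on opposite sides of the diagonal. The pairs $(\R^2,\R^2_+)$, $(F_1,E_1)$ and $(F_2,E_2)$ generate the structure equal to $E_i$ on $F_i$ and to $\R^2_+$ elsewhere. It is locally solid and satisfies {\bf(H1)} and {\bf(H2)}, while $\Theta_K=E_1\cap E_2=\{0\}$.}
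\end{Example}

Conversely, a common direction cannot replace local solidity, even if all the cones are solid and the preference relation is closed.

\begin{Example}{\bf (a strict reversal with solid cones and closed graph).} {\rm In $\R^2$ let
\[
E^\pm:=\{(\alpha,\beta)\mid\pm\beta\ge0,\;\alpha\pm\beta\ge0\}.
\]
Write $p=(a,b)$. Let $K$ be generated by $(\{b\le0\},E^+)$, by $(\{b>0\},E^-)$, and by the pairs
\[
\Big(\{b>0,\;s^2a+b<s\},\;\{(\alpha,\beta)\in E^-\mid s^2\alpha+\beta\ge0\}\Big),\qquad s>0.
\]
Then {\bf(H1)} and {\bf(H2)} hold, and $(1,0)\in\Theta_K$. If $b>0$, there is $s_0\in(0,1)$ such that $s^2a+b<s$ with $s>0$ forces $s\ge s_0$. In that case $K[p]$ also contains $(1,-s_0^2)$. So all the cones are solid.

To see that the graph is closed, let $p_k\to(a,b)$ and $K[p_k]\ni u_k\to(\alpha,\beta)$. If infinitely many $p_k$ lie in the closed lower half-plane, there is nothing to prove. Otherwise $b\ge0$, $(\alpha,\beta)\in E^-$, and $s^2\alpha+\beta\ge0$ for all $s>0$ with $s^2a+b<s$. For $b>0$ this is the required inclusion. For $b=0$ it applies to all small $s$ and gives $\beta=0\le\alpha$, so $(\alpha,\beta)\in E^+$.

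Finally, $K[(1,0)]=E^+$, and $K[(1,1)]=E^-$ because $s^2+1>s$. Since $(0,\pm1)\in\Int E^\pm$, these two payoffs form a strict reversal.}
\end{Example}

\begin{Remark}{\bf (continuous structures).} {\rm The rapid growth in Theorem~\ref{lower} depends on jumps of $K$, which the model of \cite{bms} allows. Suppose that a structure on $\R^n$ satisfies {\bf(H1)} and {\bf(H2)}, has solid values, and is both lower semicontinuous and of closed graph. Take $v$ with $v+\B\subset K[0]$. The set of $t\ge0$ with $K[0]\subset K[tv]$ is closed and contains $0$. If it contains $t$, then for $t'$ slightly larger we have $v\in K[t'v]$, so $tv\preceq t'v$ and the set contains $t'$. It is therefore $[0,\infty)$, and $Rv$ is an upper bound of $R\B$.

Without solidity, even smooth structures need not be directed. The twisted line fibration in \cite[Example~1(b)]{har} gives the transitive structure $K[(a,b,c)]:=\R_+(\cos c,\sin c,0)$ on $\R^3$, in which points at different heights have no common upper bound.}
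\end{Remark}

\section{Applications to Variational Traps}

\subsection{A Variational Principle for All Reference Points}

Let $(X,q)$ be a quasimetric space of positions: $q\ge0$, $q(x,x')=0$ exactly when $x=x'$, and $q$ satisfies the triangle inequality. In a goal system, $X$ may be the space of pairs of means and ways of using them, as in \cite[Section~4.2]{bms}. A sequence $(x_k)$ {\em converges} to $x$ if $q(x_k,x)\to0$, and it is {\em left Cauchy} if $\sup_{m\ge k}q(x_k,x_m)\to0$.

Let $f\colon X\to P$ give the unsatisfied needs, and fix a cost direction $\xi$. A change from $x$ to $x'$ is {\em $\gamma$-worthwhile for the reference point $p$} if
\[
f(x)-f(x')-\gamma q(x,x')\xi\in K[p].
\]
The choice $p=f(x)$ is the ex ante judgment of \cite{bms}, and $p=f(x')$ is an ex post judgment. The point $p$ may also be an aspiration level or the payoff of another agent.

\begin{Theorem}{\bf (variational principle for arbitrary reference points).}\label{evp} Let $K$ be locally solid and satisfy {\bf(H1)} and {\bf(H2)}. Suppose that $\dim P<\infty$ or that $K$ has a modulus satisfying \eqref{had}. Put $E:=\cl\Kh$, and assume the following:

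{\bf (A1)} Left Cauchy sequences in $X$ converge, and their limits are unique.

{\bf (A2)} $f(X)\subset M+E$ for some bounded set $M\subset P$.

{\bf (A3)} The sets $\{x\mid f(x)\in p-E\}$, $p\in P$, are sequentially closed.

\noindent Let $x_0\in X$, $\xi\in\Int K[f(x_0)]$, $\varepsilon,\lambda>0$, and $\gamma:=\varepsilon/\lambda$. Then:

{\bf (i)} Every sequence of successive changes, each $\gamma$-worthwhile for some reference point, has finite length and converges.

{\bf (ii)} There is $x_*\in X$ such that
\begin{equation}\label{trap}
f(x_*)-f(x)-\gamma q(x_*,x)\xi\notin K[p]\quad\mbox{for all }\;x\ne x_*\;\mbox{ and all }\;p\in P,
\end{equation}
and, for each $\gamma'\in(0,\gamma)$, the change from $x_0$ to $x_*$ is $\gamma'$-worthwhile for some reference point.

{\bf (iii)} If $f(X)\cap\big(f(x_0)-\varepsilon\xi-K[p]\big)=\emptyset$ for all $p\in P$, then this $x_*$ also satisfies $q(x_0,x_*)\le\lambda$.
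\end{Theorem}
{\bf Proof.} By Theorem~\ref{main} and Proposition~\ref{cons}, $\Kh$ is a convex cone, and there is a common price $\pi$ with $\pi(\xi)=1$. Thus $E$ is a closed convex cone, and
\begin{equation}\label{push}
E+t\xi\subset\Kh\quad\mbox{for all }\;t>0
\end{equation}
because $\xi\in\Int\Kh$. The rest is the standard iteration for a fixed cone; compare \cite{bms,dhm,e79}. The function $\varphi:=\pi\circ f$ is bounded below by {\bf(A2)}. Define
\[
W(x):=\{x'\in X\mid f(x)-f(x')-\gamma q(x,x')\xi\in E\}.
\]
Then $x\in W(x)$. For $x'\in W(x)$ we have $W(x')\subset W(x)$ by the triangle inequality, and
\[
\gamma q(x,x')\le\varphi(x)-\varphi(x').
\]
Summing shows that any sequence with $x_{k+1}\in W(x_k)$ has $\sum_kq(x_k,x_{k+1})<\infty$. It is therefore left Cauchy and converges. This proves (i).

Starting from $x_0$, choose $x_{k+1}\in W(x_k)$ with $\varphi(x_{k+1})\le\inf_{W(x_k)}\varphi+2^{-k}$, and let $x_*$ be the limit. For $i\ge m$ we have $f(x_i)\in f(x_m)-E$, so {\bf(A3)} gives $f(x_*)\in f(x_m)-E$. For $m\ge k$, combine this with $x_m\in W(x_k)$ and the triangle inequality to get
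\[
f(x_k)-f(x_*)-\gamma\big(q(x_k,x_*)-q(x_m,x_*)\big)\xi\in E.
\]
Letting $m\to\infty$ shows that $x_*\in W(x_k)$ for every $k$. Any $x\in W(x_*)$ then lies in every $W(x_k)$, and so
\[
\gamma q(x_{k+1},x)\le\varphi(x_{k+1})-\varphi(x)\le2^{-k}.
\]
Uniqueness of limits gives $x=x_*$, which proves \eqref{trap}. The second assertion of (ii) is trivial if $x_*=x_0$. Otherwise it follows from $x_*\in W(x_0)$ and \eqref{push}.

Finally, if $q(x_0,x_*)>\lambda$, then $\gamma q(x_0,x_*)>\varepsilon$. By \eqref{push} we get $f(x_0)-f(x_*)-\varepsilon\xi\in\Kh$, contrary to the assumption of (iii).\h

\subsection{Behavioral Interpretation}

{\bf (A) Traps that survive a change of reference point.} At $x_*$ no move is $\gamma$-worthwhile, whichever reference point the agent adopts. In particular, $x_*$ is stable both ex ante and ex post. The cost direction need not belong to $\Theta_K$, which may be trivial.\medskip

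\noindent{\bf (B) Reaching the trap.} The reachability statement in Theorem~\ref{evp}(ii) is weaker than that of \cite{bms}, since the reference point need not be $f(x_0)$. This cannot be avoided. In Example~\ref{ex1}, let $X$ consist of two points at distance one, with $f(x_0)=(-1,0)$ and $f(x_1)=(-2,-1)$. Their difference $(1,1)$ lies in $\Int K[0]$, so for small $\gamma$ the point $x_0$ violates \eqref{trap}. But $(1,1)\notin E_1=K[f(x_0)]$, so the move to $x_1$ is not worthwhile ex ante.\medskip

\noindent{\bf (C) No gains from redistribution.} Under the assumptions on $K$ in Theorem~\ref{evp}, the cone $\Kh$ is convex and pointed. Hence $u_i\in K[p_i]$ and $u_1+\dots+u_m=0$ force all $u_i$ to vanish. Agents who share the structure $K$ cannot make a nontrivial redistribution of their payoffs that all of them accept, however different their positions are. Likewise, ex post improvements admit no nontrivial cycle.\medskip

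\noindent{\bf (D) Infinitely many goals.} Let $p,p'$ be the strict reversal from Theorem~\ref{rev}. Take $X=\{p,p'\}$ with the discrete metric, and let $f$ be the inclusion. Assumptions {\bf(A1)}--{\bf(A3)} hold. For any $\xi$ and all small $\gamma>0$, both possible moves are $\gamma$-worthwhile ex post. The agent can go back and forth forever, paying each time, and no point satisfies \eqref{trap}. So the integral condition is also sharp for Theorem~\ref{evp}, in the sense of Theorem~\ref{main}.

\section{Conclusion}

For locally solid, closed, convex and pointed cones defined on a whole finite-dimensional payoff space, transitivity forces all reference points to share a linear valuation. In an infinite-dimensional Banach space, a modulus of solidity guarantees this, up to constant factors, exactly when it satisfies the integral condition \eqref{had}. Our proofs use payoffs far from those being compared, so they do not cover structures given only on a proper subset of $P$. Determining the domains on which the theorem remains true is a natural next problem.

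\small
\begin{thebibliography}{99}

\bibitem{best} Bao, T.Q., Eichfelder, G., Soleimani, B., Tammer, C.: Ekeland's variational principle for vector optimization with variable ordering structure, {\em J. Convex Anal.} {\bf 24}, 393--415 (2017)

\bibitem{bms} Bao, T.Q., Mordukhovich, B.S., Soubeyran, A.: Variational principles in models of behavioral sciences, arXiv preprint (November 2013)

\bibitem{bmst} Bao, T.Q., Mordukhovich, B.S., Soubeyran, A., Tammer, C.: Vector optimization with domination structures: variational principles and applications, arXiv:2102.08195 (2021)

\bibitem{dl} Dana, R.-A., Le Van, C.: Efficient allocations and equilibria with short-selling and incomplete preferences, {\em J. Math. Econ.} {\bf 53}, 101--105 (2014)

\bibitem{dhm} Dancs, S., Heged\H{u}s, M., Medvegyev, P.: A general ordering and fixed-point principle in complete metric space, {\em Acta Sci. Math. (Szeged)} {\bf 46}, 381--388 (1983)

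\bibitem{dp} De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026)

\bibitem{e11} Eichfelder, G.: Optimal elements in vector optimization with a variable ordering structure, {\em J. Optim. Theory Appl.} {\bf 151}, 217--240 (2011)

\bibitem{e14} Eichfelder, G.: {\em Variable Ordering Structures in Vector Optimization}, Springer (2014)

\bibitem{e79} Ekeland, I.: Nonconvex minimization problems, {\em Bull. Amer. Math. Soc.} {\bf 1}, 443--474 (1979)

\bibitem{h06} Hadamard, J.: Sur les transformations ponctuelles, {\em Bull. Soc. Math. France} {\bf 34}, 71--84 (1906)

\bibitem{har} Harrison, M.: Fibrations of $\R^3$ by oriented lines, arXiv:1911.06804 (2019)

\bibitem{lt} Lindenstrauss, J., Tzafriri, L.: {\em Classical Banach Spaces I: Sequence Spaces}, Springer (1977)

\bibitem{p74} Plastock, R.: Homeomorphisms between Banach spaces, {\em Trans. Amer. Math. Soc.} {\bf 200}, 169--183 (1974)

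\bibitem{rw} Rockafellar, R.T., Wets, R.J.-B.: {\em Variational Analysis}, Springer (1998)

\bibitem{s71} Schmeidler, D.: A condition for the completeness of partial preference relations, {\em Econometrica} {\bf 39}, 403--404 (1971)

\bibitem{w87} Werner, J.: Arbitrage and the existence of competitive equilibrium, {\em Econometrica} {\bf 55}, 1403--1418 (1987)

\bibitem{yu} Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives, {\em J. Optim. Theory Appl.} {\bf 14}, 319--377 (1974)

\bibitem{z97} Zhong, C.-K.: On Ekeland's variational principle and a minimax theorem, {\em J. Math. Anal. Appl.} {\bf 205}, 239--250 (1997)

\end{thebibliography}
\end{document}
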